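\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{assum}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Span}{span}

\title{Sharp Worst-Case Datasets and an Optimal Matrix-Vector Method for Binary Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sharp constant in the worst-case error of binary logistic regression after $T$ multiplications by the data matrix $A$ and $T$ by its transpose. The optimal error is $(\pi^2/64+o(1))\|A\|^2\|x^*\|^2/T^2$, for deterministic and randomized methods alike. The lower bound applies to all first-order methods. It is about $52$ times the bound of Ouyang and Squires, and $\pi^2/4$ times the largest bound that quadratic instances can give. The upper bound is attained by a new primal-dual method, whose guarantee is $32/\pi^2$ times smaller than that of the optimized gradient method. When the error is measured against the best point of a ball of radius $R$, we find the minimax value exactly for every $T$: it is $\frac14\|A\|^2R^2\tan^2\frac{\pi}{4T+2}$.
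\end{abstract}

\section{Introduction}

Logarithms are natural, $u^{(i)}$ is the $i$-th entry of a vector $u$, and $\mathbf e=(1,0,\dots,0)^\top$. Vectors carry the Euclidean norm and matrices the spectral norm. We write $\Pi_S$ for the orthogonal projection onto a subspace $S$.

This paper is concerned with two questions.
\begin{itemize}\em
\item What is the smallest error, including its constant, that can be guaranteed for large-scale logistic regression with a given number of multiplications by the data matrix?
\item Which datasets force this error, and does randomization help against them?
\end{itemize}

A dataset is a matrix $A\in\R^{N\times n}$ with rows $a_i^\top$, together with labels $b\in\{-1,1\}^N$. In the normalization of \citet{OS}, the problem is
\begin{equation}
l^*_{A,b}:=\inf_{x\in\R^n}l_{A,b}(x),\qquad l_{A,b}(x):=\sum_{i=1}^N\ell\big(b^{(i)}a_i^\top x\big),\qquad \ell(u):=2\log(1+e^{-u}).
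\end{equation}
We denote a minimizer by $x^*$. Since $0<\ell''\le1/2$, the gradient of $l_{A,b}$ is Lipschitz with constant $L=\|A\|^2/2$.

We consider two classes of methods. Both are given $N$, $n$, $b$, a budget $T\ge1$ and a number $\Lambda\ge\|A\|$. A \emph{first-order method} starts at $x_0=0$ and computes $x_{t+1}$ from the values and gradients of $l_{A,b}$ at $x_0,\dots,x_t$. A \emph{matrix-vector method} requests at most $T$ products $Ax$ and at most $T$ products $A^\top y$, and then returns a point $x_T$. It may choose the vectors and the order of its requests by arbitrary measurable rules, and these rules may be randomized. A value and a gradient together cost one product of each kind. Every first-order method is therefore a matrix-vector method with the same $T$.

\subsection{Related Work}

The optimal error is known to be of order $\|A\|^2\|x^*\|^2/T^2$. We list the relevant results, expressing leading constants in this unit.
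\begin{itemize}
\item For every deterministic first-order method, \citet[Theorem 3.3]{OS} construct a dataset with $n=4T+2$ and $N=16T+8$ on which
\[
l_{A,b}(x_T)-l^*_{A,b}\ge\frac{3\|A\|^2\|x^*\|^2}{32(4T+3)(8T+5)},\qquad \|x_T-x^*\|^2>\frac18\|x^*\|^2 .
\]
(The first inequality is misprinted there as ``$\le$''.) The constant is $3/1024$.
\item For convex quadratics the minimax error is $(1+o(1))L\|x^*\|^2/(8T^2)$ \citep{Nem}. This corresponds to the constant $1/16$.
\item The optimized gradient method \citep{DT,KF} improves the accelerated method of \citet{Nes} and guarantees $(1+o(1))L\|x^*\|^2/T^2$. By \citet{Dro}, it is exactly optimal among deterministic methods for general smooth convex functions. Its constant $1/2$ is the best previous one that we know for logistic regression.
\item For problems with a known convex function composed with a matrix, accelerated and over-relaxed primal-dual methods are given by \citet{CP11,CP16}. Deterministic lower bounds for products with $A$ and $A^\top$ are proved by \citet{OX}.
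\item Lower bounds of the right order for randomized methods are known for smooth convex functions \citep{WS} and for linear systems \citep{DEM,Sha}. The latter two works allow products with both $A$ and $A^\top$, and build on \citet{Che}.
\end{itemize}
None of these results identifies the constant for logistic regression. Quadratic instances cannot give more than $1/16$, and the functions of \citet{Dro} are not logistic losses.

\subsection{Motivation and main results}

One might expect logistic regression to be as easy as least squares, or else as hard as general smooth convex minimization. We show that its constant for matrix-vector methods is $\pi^2/64\approx0.154$, strictly between $1/16$ and $1/2$.

Fix $\eta\in(0,1)$ and $\rho\in[0,1)$. For all large $T$ we construct datasets with a unique minimizer $x^*\ne0$ on which the output $x=x_T$ of a given method satisfies
\begin{equation}\label{eq:main}
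\begin{aligned}
l_{A,b}(x)-l^*_{A,b}&\ge(1-\eta)(1-\rho)\,\frac{\pi^2}{64}\,\frac{\Lambda^2\|x^*\|^2}{T^2},\\
\|x-x^*\|^2&\ge(1-\eta)\,\rho\,\|x^*\|^2 .
\end{aligned}
\end{equation}
For deterministic first-order methods, $n=2T+2$ and $N=6T+7$ suffice (Theorem~\ref{thm:det}). With $\rho=1/7$ and $\eta=1/10$, this retains the distance bound of \citet{OS} and multiplies their error bound by more than $40$, on a smaller dataset. For randomized matrix-vector methods, \eqref{eq:main} holds with probability at least $1-\eta$ on a dataset of polynomial size (Theorem~\ref{thm:rand}).

Conversely, we give a deterministic matrix-vector method that guarantees
\begin{equation}\label{eq:upper}
l_{A,b}(x_T)-l_{A,b}(x)\le\frac{\Lambda^2\|x\|^2}{4}\tan^2\frac{\pi}{4T+2}\le\frac{\pi^2}{64}\,\frac{\Lambda^2\|x\|^2}{T^2}\qquad\text{for all }x\in\R^n
\end{equation}
(Theorem~\ref{thm:opt}). Thus \eqref{eq:main} with $\rho=0$ is sharp. When $x$ ranges over a ball, the first bound in \eqref{eq:upper} is exactly optimal for every $T$ (Theorem~\ref{thm:exact}).

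Section~\ref{sec:span} constructs the datasets and treats linear span methods. Section~\ref{sec:general} removes the span restriction and allows randomization. Section~\ref{sec:upper} proves the upper bound.

\section{Worst-Case Datasets for Linear Span Methods}\label{sec:span}

We begin with the usual restriction on the iterates.
\begin{assum}\label{as:span}
For each $t\ge1$, $x_t\in\Span\{\nabla l_{A,b}(x_0),\dots,\nabla l_{A,b}(x_{t-1})\}$.
\end{assum}

\subsection{A Class of Datasets}\label{sec:data}

Our datasets have three parts. The \emph{chain} imitates a tridiagonal quadratic, as in \citet{Nes} and \citet{OS}. We tune this quadratic to be hard on a ball; see \citet{CD} for earlier lower bounds with quadratics on balls. The \emph{wall} uses the tail of $\ell$ to imitate the constraint, so that the constrained minimizer becomes, approximately, an unconstrained one. The \emph{anchor} holds one variable near $1$, which supplies the offset that the wall needs. The wall and the anchor contribute negligibly to $\|A\|$.

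The chain rests on the following identity. Its consequence \eqref{eq:wirt} is the discrete Wirtinger inequality of \citet{FTT}.

\begin{lem}\label{lem:chain}
Let $p\ge1$, $0<\omega<\pi/(2p+1)$ and $\nu=2-2\cos\omega$. Put $m_j=\cos((p+\frac12-j)\omega)$ and $\alpha_j=\sqrt{m_{j+1}/m_j}$. For all real $t_0,\dots,t_p$,
\begin{equation}\label{eq:id}
\sum_{j=0}^{p-1}(\alpha_jt_j-\alpha_j^{-1}t_{j+1})^2=(\alpha_0^2-1)t_0^2+\sum_{j=0}^{p-1}(t_j-t_{j+1})^2-\nu\sum_{j=1}^pt_j^2 .
\end{equation}
Moreover, for $0<\omega\le\pi/(2p+1)$,
\begin{equation}\label{eq:wirt}
\sum_{j=0}^{p-1}(t_j-t_{j+1})^2\ge\nu\sum_{j=0}^p(t_j-t_p)^2 .
\end{equation}
\end{lem}

\begin{proof}
The numbers $m_0,\dots,m_p$ are positive, $m_{j-1}+m_{j+1}=(2-\nu)m_j$, and $m_{p+1}=m_p$. On the left of \eqref{eq:id}, the coefficient of $t_j^2$ is therefore $\alpha_0^2$ for $j=0$, is $2-\nu$ for $0<j<p$, and is $1-\nu$ for $j=p$. The cross terms are $-2t_jt_{j+1}$. This proves \eqref{eq:id}. Apply it to the sequence $t_{p-j}-t_p$, whose first term is zero. Nonnegativity of the left side gives \eqref{eq:wirt}, and the endpoint value of $\omega$ follows by continuity.
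\end{proof}

Fix $\epsilon\in(0,1/100]$ and $\rho\in[0,1)$, and set
\[
p=T+1,\qquad \kappa=p^{-3/2},\qquad \omega=\frac{(1-\epsilon)\pi}{2p+1},\qquad M=1+\frac{\rho T}{1-\rho}.
\]
Take $\nu$ and $\alpha_j$ from Lemma~\ref{lem:chain}. The construction has a block size $d$. We use $d=1$ against deterministic methods and a large $d$ against randomized ones. Let $k=2$ if $d=1$, and $k=2dp^4$ otherwise. In this section, asymptotic notation refers to $T\to\infty$ with $\epsilon$ and $\rho$ fixed. It is uniform in $d$ and in the rotations introduced below.

The next lemma provides the wall.

\begin{lem}\label{lem:wall}
For all large $T$ and every $d$, there are $\beta>0$ and $g_1,\dots,g_k\in\R^d$, with $g_2=-g_1$ if $d=1$, such that the function
\[
W(s,\xi):=\frac1{k\kappa}\sum_{i=1}^k\ell(\beta s-\ip{g_i}{\xi}),\qquad s\in\R,\ \xi\in\R^d,
\]
and its linear forms have the following properties:
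\begin{enumerate}
\item[(a)] $W(1,\xi)\le\epsilon$ if $\|\xi\|=1$;
\item[(b)] $W(s,\xi)\ge25$ if $\|\xi\|>(1+\epsilon)|s|$;
\item[(c)] $\frac1k\sum_i(\beta s-\ip{g_i}{\xi})^2\le O(\log^2p)\,(s^2+\|\xi\|^2)$ for all $s,\xi$.
\end{enumerate}
\end{lem}

\begin{proof}
We use that $0<\ell(u)\le2e^{-u}$ for all $u$, that $\ell(u)>1$ for $u\le0$, and that $\ell$ is $2$-Lipschitz.

For $d=1$, take $g_1=-g_2=2\epsilon^{-1}\log p$ and $\beta=(1+\epsilon)g_1$. In (a), both arguments of $\ell$ are at least $2\log p$, so $W\le2p^{-1/2}$. In (b), one argument is negative, so $W\ge1/(2\kappa)$. Property (c) is immediate.

For $d>1$, define $K>0$ by $e^{-K^2/2}=\epsilon\kappa/4$. Let $\Gamma\in\R^{k\times d}$ have independent standard normal entries and rows $\gamma_i^\top$, and let $Z$ be standard normal. We need two standard estimates. First, $\E\|\Gamma\|\le\sqrt k+\sqrt d\le2\sqrt k$ \citep[Theorem 7.3.1]{Ver}. Second, for every $L_0$-Lipschitz function $\phi$, symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{LT} give
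\[
\E\sup_{\|\xi\|=1}\Big|\frac1k\sum_i\phi(\ip{\gamma_i}{\xi})-\E\phi(Z)\Big|\le4L_0\,\E\Big\|\frac1k\sum_i\gamma_i\Big\|\le4L_0\sqrt{d/k}\le4L_0p^{-2}.
\]
Apply the second estimate to
\[
\phi_1(t)=\ell(K^2-Kt),\qquad \phi_2(t)=\min\{1,\max\{0,t-K/(1+\epsilon)\}\}.
\]
By Markov's inequality, some realization has $\|\Gamma\|\le8\sqrt k$ and both suprema of size $O(Kp^{-2})=o(\kappa)$. Fix it, and put $g_i=K\gamma_i$ and $\beta=K^2$. Property (c) holds because $K^2=O(\log p)$. Property (a) holds because $\E\phi_1(Z)\le2e^{-K^2/2}=\epsilon\kappa/2$.

Finally, let $\|\xi\|>(1+\epsilon)|s|$. Whenever $\phi_2(\ip{\gamma_i}{\xi}/\|\xi\|)>0$, we have $\ip{g_i}{\xi}>\beta|s|$, and hence $\ell(\beta s-\ip{g_i}{\xi})>1\ge\phi_2$. Consequently,
\[
\kappa W(s,\xi)\ge\E\phi_2(Z)-o(\kappa)\ge\Pr\Big(Z\ge1+\frac K{1+\epsilon}\Big)-o(\kappa).
\]
The probability equals $\kappa^{(1+\epsilon)^{-2}+o(1)}$, so its ratio to $\kappa$ tends to infinity. This proves (b).
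\end{proof}

Let $V=(V_0,\dots,V_T)$ be a list of orthogonal $d\times d$ matrices, and define
\begin{equation}\label{eq:z}
U_0=I,\qquad U_{j+1}=V_jU_j,\qquad z_j=U_j\mathbf e .
\end{equation}
Split $x\in\R^{1+pd}$ into a scalar $x^{[0]}$ and blocks $x^{[1]},\dots,x^{[p]}\in\R^d$. We work with the rescaled variables
\[
s=p^{-3/8}x^{[0]},\qquad \xi_0=s\mathbf e,\qquad \xi_j=x^{[j]}\quad(1\le j<p),\qquad \xi_p=M^{-1/2}x^{[p]},
\]
and, for $0\le j\le T$, with the residuals
\begin{equation}\label{eq:c}
c_j=\alpha_j\xi_j-\alpha_j^{-1}V_j^\top\xi_{j+1}.
\end{equation}
A data point is a linear form in $x$ with a label. The dataset $(A_V,b)$ consists of the following points.
\begin{itemize}
\item \emph{Chain:} each entry of $2\sqrt{\kappa/\nu}\,c_j$, for $0\le j\le T$, taken $k/2$ times with each label.
\item \emph{Wall:} $\beta s-\ip{g_i}{\xi_j}$ with label $+1$, for $1\le i\le k$ and $1\le j\le p$.
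\item \emph{Anchor:} $s\log2$, taken $k$ times with label $+1$ and $k/2$ times with label $-1$.
\end{itemize}
Thus $n=1+pd$ and $N=k(pd+p+3/2)$. We measure how well a point has located the last direction by
\begin{equation}\label{eq:delta}
\delta(x):=\frac{|\ip{\xi_{T+1}}{z_{T+1}}|}{\|\xi_{T+1}\|},\qquad\text{with }\delta(x):=0\text{ if }\xi_{T+1}=0 .
\end{equation}

\begin{pro}\label{pro:gap}
For every $\eta\in(0,1)$ and $\rho\in[0,1)$, there are $\epsilon$ and $T_0$ such that the following hold for all $T\ge T_0$, all $d$ and all $V$.
\begin{enumerate}
\item $\|A_V\|\le\Lambda$, where $\Lambda^2:=16(1+\epsilon)k\kappa/\nu$.
\item The loss $l_{A_V,b}$ has a unique minimizer $x^*$, and $x^*\neq0$.
\item Every $x$ with $\delta(x)\le\epsilon$ satisfies \eqref{eq:main} for $A=A_V$.
\end{enumerate}
\end{pro}

\begin{proof}
Write $\bar\xi_j=U_j^\top\xi_j$, so that $U_j^\top c_j=\alpha_j\bar\xi_j-\alpha_j^{-1}\bar\xi_{j+1}$. Define
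\[
Q=\frac1{p\nu}\sum_{j=0}^{T}\|c_j\|^2,\qquad H=\frac1{p\nu}\sum_{j=0}^{T}\|\bar\xi_j-\bar\xi_{j+1}\|^2,\qquad \chi=\frac{\alpha_0^2-1}{p\nu}.
\]
Applying \eqref{eq:id} to each coordinate gives
\begin{equation}\label{eq:Q}
Q=\chi s^2+H-\frac1p\sum_{j=1}^p\|\xi_j\|^2 .
\end{equation}
Since $m_0=\sin(\epsilon\pi/2)\ge\epsilon$, we have $0\le\alpha_0^2-1\le\omega/\epsilon$. Also,
\begin{equation}\label{eq:nu}
\nu=(1+o(1))\frac{(1-\epsilon)^2\pi^2}{4T^2},\qquad p^2\nu\le\frac{\pi^2}4 .
\end{equation}
In particular, $0\le\chi=O(1)$.

\emph{The norm of $A_V$.} For large $T$, \eqref{eq:Q} gives $\sum_j\|c_j\|^2\le3s^2+4\sum_{j\ge1}\|\xi_j\|^2\le4\|x\|^2$. The chain therefore contributes at most $16k\kappa\nu^{-1}\|x\|^2$ to $\|A_Vx\|^2$. By Lemma~\ref{lem:wall}(c), the wall and the anchor contribute at most
\[
O(k\log^2p)\,(ps^2+\|x\|^2)=O(kp^{1/4}\log^2p)\,\|x\|^2 .
\]
Part 1 follows because $\kappa/\nu$ is of order $p^{1/2}$.

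\emph{The form of the loss.} From $t^2/2-t^4/12\le\log\cosh t\le t^2/2$ we obtain
\begin{equation}\label{eq:taylor}
\frac{u^2}2-\frac{u^4}{48}\le\ell(u)+\ell(-u)-4\log2\le\frac{u^2}2 .
\end{equation}
Hence $l_{A_V,b}=kp\kappa F+\text{const}$, where
\begin{equation}\label{eq:F}
F=\widetilde Q+\frac1p\sum_{j=1}^pW(s,\xi_j)+\sqrt p\,P(s),\qquad Q-\frac{Q^2}{6\sqrt p}\le\widetilde Q\le Q .
\end{equation}
Here $\widetilde Q$ is the contribution of the chain, and $P(s)$ is $\ell(s\log2)+\frac12\ell(-s\log2)$ minus its value at $s=1$. We have $P'(1)=0$ and $P''>0$, so $P(s)\ge c_*(s-1)^2$ on $[-3,3]$ for an absolute constant $c_*>0$. On this interval, for any constant $C$,
\begin{equation}\label{eq:absorb}
\sqrt p\,P(s)-C|s-1|\ge-\frac{C^2}{4c_*\sqrt p}=-o(1).
\end{equation}

\emph{The minimizer.} Let $x^\circ$ be the point with $s=1$ and $\xi_j=z_j$ for all $j$. By \eqref{eq:Q}, \eqref{eq:F} and Lemma~\ref{lem:wall}(a),
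\begin{equation}\label{eq:Fo}
F(x^\circ)\le\chi-1+\epsilon .
\end{equation}
The quantity $D=(H+(s-1)^2)^{1/2}$ is a norm of $x-x^\circ$. By Cauchy--Schwarz and \eqref{eq:nu},
\begin{equation}\label{eq:close}
\|\xi_j-z_j\|=\|\bar\xi_j-\mathbf e\|\le|s-1|+\sqrt{p^2\nu H}\le2D\qquad(0\le j\le p).
\end{equation}
Suppose that $D\le2$. Then $|s|\le3$, $\|\xi_j\|\le5$ and $Q=O(1)$, so $\widetilde Q=Q-o(1)$ uniformly. Lemma~\ref{lem:wall}(b) and $W\ge0$ imply $W(s,\xi_j)\ge\|\xi_j\|^2-(1+\epsilon)^2s^2$. Using \eqref{eq:Q} and then \eqref{eq:absorb}, we get
\[
F(x)\ge\big(\chi-(1+\epsilon)^2\big)s^2+H+\sqrt p\,P(s)-o(1)\ge\chi-(1+\epsilon)^2+D^2-o(1).
\]
Together with \eqref{eq:Fo}, this shows for large $T$ that
\begin{equation}\label{eq:growth}
F(x)-F(x^\circ)\ge D^2-4\epsilon\quad\text{if }D\le2,\qquad F(x)-F(x^\circ)\ge1\quad\text{if }D\ge2 .
\end{equation}
The second inequality follows from the first by convexity along the segment from $x^\circ$ to $x$. Hence a minimizer $x^*$ exists and satisfies $D\le2\sqrt\epsilon$, so it is nonzero. The anchor and chain forms vanish together only at $x=0$, so $A_V$ is injective and the loss is strictly convex. This proves Part 2. By \eqref{eq:close}, for large $T$,
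\begin{equation}\label{eq:norm}
\|x^*\|^2\le(1+4\sqrt\epsilon)^2(p^{3/4}+T+M)\le(1+5\sqrt\epsilon)^2\frac T{1-\rho}.
\end{equation}

\emph{The error.} Let $\delta(x)\le\epsilon$, and suppose first that $D\le2$. The numbers $t_j=\ip{\xi_j}{z_j}$ satisfy $t_0=s$, $|t_j|\le5$ and $|t_p|\le5\epsilon$. Keep only the first coordinate of each $U_j^\top c_j$ in the definition of $Q$, and apply \eqref{eq:id} and \eqref{eq:wirt}. This gives
\[
Q\ge\chi s^2+\frac1p\sum_{j=1}^p\big[(t_j-t_p)^2-t_j^2\big]\ge\chi s^2-50\epsilon .
\]
By \eqref{eq:F} and \eqref{eq:absorb}, $F(x)\ge\chi-50\epsilon-o(1)$. Thus $F(x)-F(x^\circ)\ge1-52\epsilon$ for large $T$. By \eqref{eq:growth}, this also holds when $D\ge2$. Using \eqref{eq:norm}, we conclude that
\[
l_{A_V,b}(x)-l^*_{A_V,b}\ge(1-52\epsilon)kp\kappa\ge\frac{(1-52\epsilon)(1-\rho)}{(1+\epsilon)(1+5\sqrt\epsilon)^2}\cdot\frac\nu{16}\,\Lambda^2\|x^*\|^2 .
\]
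Next, $\|\xi_p-z_p\|\ge\sqrt{1-\delta(x)^2}\ge1-\epsilon$, whereas the last rescaled block of $x^*$ is within $4\sqrt\epsilon$ of $z_p$. Therefore
\[
\|x-x^*\|^2\ge M(1-5\sqrt\epsilon)^2\ge\Big(\frac{1-5\sqrt\epsilon}{1+5\sqrt\epsilon}\Big)^2\rho\,\|x^*\|^2 .
\]
In view of \eqref{eq:nu}, Part 3 follows by taking $\epsilon$ small and then $T_0$ large.
\end{proof}

\subsection{Lower Complexity Bound for Linear Span Methods}

Now take $d=1$ and $V_0=\dots=V_T=1$, and call the resulting loss $f$. Let $\mathcal K_t$ be the subspace of points with $x^{[j]}=0$ for all $j\ge t$. In particular, $\mathcal K_0=\{0\}$.

\begin{lem}\label{lem:zero}
If $0\le t\le T$ and $x\in\mathcal K_t$, then $\nabla f(x)\in\mathcal K_{t+1}$.
\end{lem}

\begin{proof}
Let $t+1\le j\le p$. The variable $x^{[j]}$ enters $f$ only through $W(s,\xi_j)$, through $c_{j-1}$, and through $c_j$ if $j<p$. At $x$, these residuals and $\xi_j$ vanish. The chain loss is even in each residual, and $W(s,\cdot)$ is even because $g_2=-g_1$. The partial derivative in $x^{[j]}$ is therefore zero.
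\end{proof}

\begin{thm}\label{thm:span}
Let $\eta\in(0,1)$ and $\rho\in[0,1)$. For all sufficiently large $T$, there are a dataset with $n=T+2$ and $N=4T+7$ and a number $\Lambda\ge\|A\|$ such that the iterate $x_T$ of every first-order method obeying Assumption~\ref{as:span} satisfies \eqref{eq:main}.
\end{thm}

\begin{proof}
Run the method on $f$. By Lemma~\ref{lem:zero} and induction, $x_t\in\mathcal K_t$ for $t\le T$. Hence $\delta(x_T)=0$, and Proposition~\ref{pro:gap} applies.
\end{proof}

\section{Lower Complexity Bounds for General Methods}\label{sec:general}

\subsection{Deterministic First-Order Methods}

To remove Assumption~\ref{as:span} we use the adaptive rotation of \citet{Nem}, as do \citet{OS}.

\begin{thm}\label{thm:det}
Let $\eta\in(0,1)$ and $\rho\in[0,1)$. For all sufficiently large $T$ and every deterministic first-order method, there are a dataset with $n=2T+2$ and $N=6T+7$ and a number $\Lambda\ge\|A\|$ such that the minimizer $x^*$ is unique and nonzero, and $x_T$ satisfies \eqref{eq:main}.
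\end{thm}

\begin{proof}
Add variables $\zeta\in\R^T$, and add each form $\zeta^{(i)}$ once with each label. The loss becomes
\[
\tilde f(x,\zeta)=f(x)+\sum_{i=1}^T\big[\ell(\zeta^{(i)})+\ell(-\zeta^{(i)})\big].
\]
This dataset has the stated size, and its unique minimizer is $(x^*,0)$. The new diagonal block of the data matrix has norm $\sqrt2$, which is at most the $\Lambda$ of Proposition~\ref{pro:gap} for large $T$. Every point $(x,\zeta)$ with $x^{[p]}=0$ still satisfies \eqref{eq:main}.

Given an orthonormal basis $q_0,\dots,q_{T+1},h_1,\dots,h_T$ of $\R^{2T+2}$, we obtain a rotated dataset in the variable $y$ by substituting $x^{[j]}=\ip{q_j}y$ and $\zeta^{(i)}=\ip{h_i}y$. Put
\[
\mathcal S_t=\Span\{q_0,\dots,q_{t-1},h_1,\dots,h_t\}.
\]
By Lemma~\ref{lem:zero} and the evenness of the new terms, the value and gradient at a point of $\mathcal S_t$ depend on the basis only through $q_0,\dots,q_t,h_1,\dots,h_t$.

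We choose the basis while the method runs. Initially $x_0=0\in\mathcal S_0$. Suppose that $x_t\in\mathcal S_t$ and $t<T$. Choose a unit vector $q_t\perp\mathcal S_t$. This determines the answer at $x_t$, and hence $x_{t+1}$. Then choose a unit vector $h_{t+1}$, orthogonal to $\mathcal S_t$ and $q_t$, for which $x_{t+1}\in\mathcal S_{t+1}$. After $T$ steps, complete the basis with $q_T$ and $q_{T+1}$.

All answers agree with the resulting dataset, and $\ip{q_p}{x_T}=0$. Rotation preserves the quantities in \eqref{eq:main}, so $x_T$ satisfies \eqref{eq:main}.
\end{proof}

\subsection{Randomized Matrix-Vector Methods}

Against a randomized method the dataset must be fixed in advance. We draw $V_0,\dots,V_T$ independently from the Haar measure. A \emph{forward query} submits vectors $y_0,\dots,y_T\in\R^d$ and receives all the vectors $V_jy_j$. A \emph{backward query} receives all the $V_j^\top y_j$ instead.

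The next lemma says that $T$ forward queries are too few to follow the path $z_0,\dots,z_{T+1}$ of \eqref{eq:z}. It is a Euclidean analogue of pointer chasing \citep{NW}. The conditioning property of Haar matrices in its proof is standard; see, for example, \citet[Lemma 3]{Sha}.

\begin{lem}\label{lem:hide}
Let $d>2T$. Suppose that an adaptive randomized procedure makes at most $T$ queries of each kind and returns $\hat z$ with $\|\hat z\|\le1$. Then
\[
\E\ip{\hat z}{z_{T+1}}^2\le\frac{4T^2}{d-2T}.
\]
\end{lem}

\begin{proof}
By conditioning on its random seed and adding dummy queries, we may assume that the procedure is deterministic and makes exactly $T$ forward queries. We also disclose the whole matrix $V_{t-1}$ immediately after the $t$-th forward query.

Consider a moment when $t$ forward queries have been made. Then $z_t$ is known. For $j\ge t$, let $\mathcal D_j$ be the span of the vectors submitted in forward queries, and received in backward queries, at index $j$. Its dimension is at most $2T$, and $V_j$ is known on it.

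Conditionally on the history, $V_t,\dots,V_T$ are independent, and each $V_j$ is uniform among the orthogonal matrices with the known restriction to $\mathcal D_j$. This follows by induction on the queries. Each query is determined by the history and reveals one image or one preimage under each matrix. A uniform isometry conditioned on such a pair is uniform between the two orthogonal complements. Disclosing one matrix does not affect the others.

Define $\Phi=\|\Pi_{\mathcal D_t}z_t\|^2$, which is initially zero. Conditionally on the history, $z_{t+1}$ is the known vector $V_t\Pi_{\mathcal D_t}z_t$ plus a random vector. The latter is uniform on a centered sphere of radius at most one in a space of dimension at least $d-2T$, and so has mean zero. For every subspace $S$ determined by the history, it follows that
\begin{equation}\label{eq:step}
\E\big[\|\Pi_Sz_{t+1}\|^2\mid\text{history}\big]\le\Phi+\frac{\dim S}{d-2T}.
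\end{equation}

A forward query replaces $\Phi$ by $\|\Pi_Sz_{t+1}\|^2$ with $S=\mathcal D_{t+1}+\Span\{y_{t+1}\}$. This subspace is fixed before the answer arrives, so $\Phi$ increases by at most $2T/(d-2T)$ in conditional expectation. A backward query either leaves $\mathcal D_t$ unchanged or adds a uniformly random direction of $\mathcal D_t^\perp$. It increases $\Phi$ by at most $1/(d-2T)$ in conditional expectation.

At the end, $t=T$ and $\E\Phi\le(2T^2+T)/(d-2T)$. Apply \eqref{eq:step} with $S=\Span\{\hat z\}$, and use $2T^2+T+1\le4T^2$.
\end{proof}

\begin{thm}\label{thm:rand}
Let $\eta\in(0,1)$ and $\rho\in[0,1)$. For all sufficiently large $T$ and every randomized matrix-vector method, there are a dataset with $n=O(T^4)$ and $N=O(T^{11})$ and a number $\Lambda\ge\|A\|$ such that the minimizer $x^*$ is unique and nonzero, and $x_T$ satisfies \eqref{eq:main} with probability at least $1-\eta$.
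\end{thm}

\begin{proof}
Use $(A_V,b)$ with $d=p^3$, a fixed wall, and random $V$. The inputs $N,n,b,\Lambda$ do not depend on $V$. A product $A_Vx$ can be computed from the vectors $V_j^\top\xi_{j+1}$, and thus from one backward query. The part of $\ip y{A_Vx}$ that depends on $V$ has the form $\sum_j\ip{V_jy_j}{\xi_{j+1}}$, where the $y_j$ are known linear functions of $y$. Hence $A_V^\top y$ can be computed from one forward query.

Apply Lemma~\ref{lem:hide} to the normalized last block of $x_T$. It gives $\E\,\delta(x_T)^2=O(1/T)$, so $\Pr(\delta(x_T)>\epsilon)\le\eta$ for large $T$. By Fubini's theorem, the same bound holds for some fixed $V$. Proposition~\ref{pro:gap} completes the proof.
\end{proof}

\subsection{An Exact Bound for Every Budget}

If the output is compared with the best point of a ball, the wall is unnecessary and the bound holds for all $T$. The output itself need not lie in the ball. From now on, let
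\[
\theta:=\frac\pi{4T+2}.
\]

\begin{thm}\label{thm:exact}
Let $T\ge1$, $\Lambda,R>0$ and $\eta\in(0,1)$. For every randomized matrix-vector method, there is a dataset with $\|A\|\le\Lambda$ such that
\[
\E\,l_{A,b}(x_T)-\min_{\|x\|\le R}l_{A,b}(x)\ge(1-\eta)\frac{\Lambda^2R^2}4\tan^2\theta .
\]
\end{thm}

\begin{proof}
Rescaling the variable preserves $\Lambda R$, so we may assume that $R^2=T+\frac12$. Let $x$ consist of blocks $x^{[1]},\dots,x^{[T+1]}\in\R^d$. Put $\xi_j=x^{[j]}$ for $j\le T$ and $\xi_{T+1}=\sqrt2\,x^{[T+1]}$. In this proof we take
\[
\nu=4\sin^2\theta,\qquad m_j=\sin((2j-1)\theta),\qquad \alpha_j=\sqrt{m_{j+1}/m_j}\quad(1\le j\le T).
\]
Define $z_j$, $c_j$ and $\delta$ by \eqref{eq:z}, \eqref{eq:c} and \eqref{eq:delta}, and let $\bar\xi_j=U_j^\top\xi_j$. We have $m_{j-1}+m_{j+1}=(2-\nu)m_j$, $m_2/m_1=3-\nu$ and $m_T/m_{T+1}=1-\nu/2$. Expanding coordinatewise, as in Lemma~\ref{lem:chain}, gives
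\begin{equation}\label{eq:id2}
\sum_{j=1}^T\|c_j\|^2=2\|\xi_1\|^2+\sum_{j=1}^T\|\bar\xi_j-\bar\xi_{j+1}\|^2-\nu\|x\|^2\le(4-\nu)\|x\|^2 .
\end{equation}

Fix $0<\mu\le1/R$ and consider the convex quadratic
\[
q(x)=\sum_{j=1}^T\|c_j\|^2+\mu\|x\|^2-4\ip{z_1}{\xi_1}+2 .
\]
The point $x^\circ$ with $\xi_j=z_j$ has norm $R$, and $q(x^\circ)=-(\nu-\mu)R^2$. For general $x$, put $t_j=\ip{\xi_j}{z_j}$. Keep only the first coordinate of each $U_j^\top c_j$, and use \eqref{eq:wirt} with $p=T$ and $\omega=2\theta$. This gives
\begin{equation}\label{eq:qlow}
q(x)\ge2(t_1-1)^2+\nu\sum_{j=1}^{T+1}\big[(t_j-t_{T+1})^2-t_j^2\big]\ge-4\nu(T+1)\|x\|^2\delta(x).
\end{equation}

We now approximate $q$ by a logistic loss. Take every entry of $\tau c_1,\dots,\tau c_T$ and of $\tau\sqrt\mu\,x$ once with each label. Add the form $2\tau^2\ip{z_1}{\xi_1}$ with label $+1$, and repeat the whole list $k$ times. Choose $\tau>0$ so that
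\[
k\big[2\tau^2(4-\nu+\mu)+4\tau^4\big]=\Lambda^2 .
\]
Then $\|A\|\le\Lambda$ by \eqref{eq:id2}. As $k\to\infty$, we have $\tau\to0$ and $k\tau^2\to\Lambda^2/(2(4-\nu+\mu))$. By \eqref{eq:taylor} and $\ell(u)=\ell(0)-u+O(u^2)$, the convex function
\[
\tilde q(x):=2+\frac2{k\tau^2}\big(l_{A,b}(x)-l_{A,b}(0)\big)
\]
converges to $q$ uniformly on every ball, and uniformly in $d$ and $V$.

Take $k$ so large that $|\tilde q-q|\le\mu$ on the ball of radius $5/\mu$, which contains $x^\circ$. On its boundary, $q\ge2+5/\mu$, so $\tilde q>2=\tilde q(0)$. By convexity, $\tilde q\ge2$ outside the ball. Together with \eqref{eq:qlow}, this gives
\[
\tilde q(x)\ge-\mu-C\delta(x)\quad\text{for all }x,\qquad C:=100\nu(T+1)/\mu^2 .
\]

Draw $V$ at random. Since $\ip{z_1}{\xi_1}=\ip{\mathbf e}{V_0^\top\xi_1}$, products can be simulated as in the proof of Theorem~\ref{thm:rand}. By Lemma~\ref{lem:hide}, $C\,\E\delta(x_T)\le\mu$ for large $d$. Averaging over $V$ and the randomness of the method, we obtain
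\[
\E\big[l_{A,b}(x_T)-l_{A,b}(x^\circ)\big]\ge\frac{k\tau^2}2\big[(\nu-\mu)R^2-3\mu\big].
\]
As $k\to\infty$ and then $\mu\to0$, the right side tends to $\frac{\Lambda^2R^2\nu}{4(4-\nu)}=\frac{\Lambda^2R^2}4\tan^2\theta$. Suitable $\mu$, $k$, $d$ and a fixed $V$ therefore give the claim.
\end{proof}

\section{Matching Upper Complexity Bound}\label{sec:upper}

The method applies to any objective $G(Bx)$ for which $\|B\|\le1$ and $G:\R^N\to\R$ is a known convex function with $1$-Lipschitz gradient. As in \citet{CP11,CP16}, it alternates multiplications by $B$ and $B^\top$ with an implicit step on $G$. The update of $Y_t$ below is a reflection, inspired by over-relaxation in those methods. The sharp constant comes from combining it with a second running sum $S_t$ and trigonometric weights.

Set $\sigma=\tan\theta$ and
\[
\lambda_t=\frac{\sin((2t+1)\theta)}{\sin\theta}\quad(0\le t\le T),\qquad w_t=2\lambda_t\sin^2\theta\quad(0\le t<T),\qquad w_T=\sin\theta .
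\]
Start from $X_0=0\in\R^n$ and $S_{-1}=Y_{-1}=0\in\R^N$. For $t=0,\dots,T-1$, solve \eqref{eq:a1} for $u_t$ and then update:
\begin{gather}
u_t+(\lambda_t-1)\nabla G(u_t)=BX_t-S_{t-1}+\sigma^{-2}Y_{t-1},\label{eq:a1}\\
y_t=\nabla G(u_t),\qquad S_t=S_{t-1}+w_ty_t,\qquad Y_t=w_ty_t-Y_{t-1},\label{eq:a2}\\
X_{t+1}=X_t-2\sigma^{-2}B^\top Y_t.\label{eq:a3}
\end{gather}
The output is $x_T=\sum_{t=0}^Tw_tX_t$. Since $\lambda_t\ge1$, equation \eqref{eq:a1} is a proximal step and has a unique solution. The method uses $T$ products with $B^\top$ and $T-1$ with $B$.

For the analysis only, define $u_T,y_T,S_T,Y_T$ by \eqref{eq:a1} and \eqref{eq:a2} with $t=T$. Put $v_t=u_t-y_t$ and $r_t=BX_t-v_t$. Sums without limits run over $0\le t\le T$.

\begin{lem}\label{lem:weights}
We have $\sum w_t=1$, $\sum w_tr_t=y_T$, and
\begin{equation}\label{eq:energy}
\sum w_t\ip{y_t}{r_t}=\frac12\|S_T\|^2+\frac1{2\sigma^2}\|Y_T\|^2+\frac12\|y_T\|^2 .
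\end{equation}
\end{lem}

\begin{proof}
For $t<T$,
\[
w_t=\cos(2t\theta)-\cos((2t+2)\theta)=\sigma\big[\sin(2t\theta)+\sin((2t+2)\theta)\big].
\]
Also $w_T=\cos(2T\theta)=\sigma\sin(2T\theta)$, because $2T\theta=\pi/2-\theta$. Telescoping gives, for $0\le j\le T$,
\begin{equation}\label{eq:tails}
\sum_{t=j}^Tw_t=\cos(2j\theta),\qquad \sum_{t=j}^T(-1)^{t-j}w_t=\sigma\sin(2j\theta).
\end{equation}
In particular, the weights sum to one. By \eqref{eq:a1},
\begin{equation}\label{eq:r}
r_t=\lambda_ty_t+S_{t-1}-\sigma^{-2}Y_{t-1}.
\end{equation}
Expand $\sum w_tr_t$ in terms of $y_0,\dots,y_T$. The coefficient of $y_T$ is $w_T\lambda_T=1$. For $j<T$, by \eqref{eq:tails}, the coefficient of $y_j$ is
\[
w_j\big[\lambda_j+\cos((2j+2)\theta)-\cot\theta\,\sin((2j+2)\theta)\big]=0 .
\]
This proves the second claim.

For $t<T$ we have $\lambda_t=\frac12(1+\sigma^{-2})w_t$, so \eqref{eq:r} becomes
\[
r_t=\frac12(S_t+S_{t-1})+\frac1{2\sigma^2}(Y_t-Y_{t-1}).
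\]
For $t=T$ the same formula holds with the additional term $y_T/(2w_T)$. Take inner products with $w_ty_t=S_t-S_{t-1}=Y_t+Y_{t-1}$ and sum to obtain \eqref{eq:energy}.
\end{proof}

\begin{pro}\label{pro:upper}
For every $x\in\R^n$, we have $G(Bx_T)-G(Bx)\le\frac{\sigma^2}2\|x\|^2$.
\end{pro}

\begin{proof}
Let $\Delta_t=B(X_t-x)$. By \eqref{eq:a3}, for $t<T$,
\[
\frac{\sigma^2}2\big(\|X_t-x\|^2-\|X_{t+1}-x\|^2\big)=\ip{Y_t}{\Delta_t+\Delta_{t+1}}.
\]
Since $\|B\|\le1$, we also have $\frac{\sigma^2}2\|X_T-x\|^2\ge\ip{Y_T}{\Delta_T}-\frac1{2\sigma^2}\|Y_T\|^2$. Add these relations, and use $Y_t+Y_{t-1}=w_ty_t$, $\Delta_t=r_t+v_t-Bx$ and \eqref{eq:energy}. The result is
\begin{equation}\label{eq:primal}
\frac{\sigma^2}2\|x\|^2\ge\frac12\|S_T\|^2+\frac12\|y_T\|^2+\sum w_t\ip{y_t}{v_t-Bx}.
\end{equation}

The conjugate $G^*$ is $1$-strongly convex, and $u_t\in\partial G^*(y_t)$. Hence $\Psi:=G^*-\frac12\|\cdot\|^2$ is convex and $v_t\in\partial\Psi(y_t)$. The point $S_T=\sum w_ty_t$ is a convex combination of the $y_t$, so $\Psi(S_T)$ is finite. Averaging the subgradient inequalities and applying Jensen's inequality gives
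\[
\Psi(y)\ge\Psi(S_T)+\sum w_t\ip{v_t}{y-y_t}\qquad\text{for all }y .
\]
By Lemma~\ref{lem:weights}, $Bx_T=y_T+\sum w_tv_t$. Therefore
\[
G(Bx_T)=\sup_y\Big\{\ip y{Bx_T}-\Psi(y)-\frac12\|y\|^2\Big\}\le\frac12\|y_T\|^2-\Psi(S_T)+\sum w_t\ip{v_t}{y_t}.
\]
On the other hand, $G(Bx)\ge\ip{S_T}{Bx}-\Psi(S_T)-\frac12\|S_T\|^2$. Subtracting shows that $G(Bx_T)-G(Bx)$ is at most the right side of \eqref{eq:primal}.
\end{proof}

\begin{thm}\label{thm:opt}
For every $T\ge1$, there is a deterministic matrix-vector method that satisfies \eqref{eq:upper} on every dataset with $\|A\|\le\Lambda$. Consequently, whether $\mathcal M$ ranges over deterministic or over randomized matrix-vector methods with budget $T$,
\begin{align}
\inf_{\mathcal M}\ \sup_{A,\,b,\,\Lambda\ge\|A\|}\frac{\E\,l_{A,b}(x_T)-l^*_{A,b}}{\Lambda^2\|x^*\|^2}&=\frac{\pi^2+o(1)}{64\,T^2}\qquad(T\to\infty),\label{eq:mm1}\\
\inf_{\mathcal M}\ \sup_{\|A\|\le\Lambda,\;b}\Big\{\E\,l_{A,b}(x_T)-\min_{\|x\|\le R}l_{A,b}(x)\Big\}&=\frac{\Lambda^2R^2}4\tan^2\frac\pi{4T+2}.\label{eq:mm2}
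\end{align}
The suprema include all dimensions, and the first is over datasets with a unique nonzero minimizer. Identity \eqref{eq:mm2} holds for all $T\ge1$ and $\Lambda,R>0$.
\end{thm}

\begin{proof}
Take $B=A/\Lambda$ and $G(u)=2\Lambda^{-2}\sum_i\ell(\Lambda b^{(i)}u^{(i)})$. The gradient of $G$ is $1$-Lipschitz, and $l_{A,b}(x)=\frac{\Lambda^2}2G(Bx)$. Equation \eqref{eq:a1} splits into $N$ monotone scalar equations, whose solution needs no further access to $A$.

Proposition~\ref{pro:upper} gives the first inequality in \eqref{eq:upper}. The second follows from $\sin\theta\le\theta$ and $\cos\theta\ge1-2\theta/\pi$, which imply $\tan\theta\le\pi/(4T)$. This proves the upper bounds in \eqref{eq:mm1} and \eqref{eq:mm2}.

The lower bound in \eqref{eq:mm1} follows from Theorem~\ref{thm:rand} with $\rho=0$ and arbitrarily small $\eta$, because the error is nonnegative. The lower bound in \eqref{eq:mm2} is Theorem~\ref{thm:exact}.
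\end{proof}

\section{Concluding Remarks}

At equal smoothness and initial distance, logistic regression needs asymptotically $\pi/2$ times as many matrix-vector products as least squares to reach a given error. The guarantee of the optimized gradient method calls for a further factor of $\sqrt{32}/\pi\approx1.8$, which the method of Section~\ref{sec:upper} saves.

The datasets of \citet{OS} have optimal intercept zero, and ours can be given the same property. Append the point $(-a_i,-b^{(i)})$ for every data point $(a_i,b^{(i)})$. This doubles both the loss and $\|A\|^2$, so \eqref{eq:main} is preserved with $\Lambda^2$ doubled. The loss with an intercept is then convex and even in the intercept. In Theorem~\ref{thm:det} this gives $N=12T+14$, still below $16T+8$.

Our upper bound uses the products with $A$ and $A^\top$ separately, so it is not a method based on values and gradients of $l_{A,b}$ alone. For that narrower class we have raised the lower constant to $\pi^2/64$, while the best upper constant we know remains $1/2$. We leave its exact value open.

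\begin{thebibliography}{99}

\bibitem[Carmon and Duchi(2018)]{CD} Y.~Carmon and J.~C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Chambolle and Pock(2011)]{CP11} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{Journal of Mathematical Imaging and Vision}, 40:120--145, 2011.

\bibitem[Chambolle and Pock(2016)]{CP16} A.~Chambolle and T.~Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. \emph{Mathematical Programming}, 159:253--287, 2016.

\bibitem[Chewi et~al.(2024)]{Che} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{Journal of the ACM}, 71(4):29:1--29:42, 2024.

\bibitem[Derezi\'nski et~al.(2026)]{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. In \emph{Conference on Learning Theory}, 2026. arXiv:2602.04842.

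\bibitem[Drori(2017)]{Dro} Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{Journal of Complexity}, 39:1--16, 2017.

\bibitem[Drori and Teboulle(2014)]{DT} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Mathematical Programming}, 145:451--482, 2014.

\bibitem[Fan et~al.(1955)]{FTT} K.~Fan, O.~Taussky, and J.~Todd. Discrete analogs of inequalities of Wirtinger. \emph{Monatshefte f\"ur Mathematik}, 59:73--90, 1955.

\bibitem[Kim and Fessler(2016)]{KF} D.~Kim and J.~A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Mathematical Programming}, 159:81--107, 2016.

\bibitem[Ledoux and Talagrand(1991)]{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Nemirovski(1992)]{Nem} A.~S. Nemirovski. Information-based complexity of linear operator equations. \emph{Journal of Complexity}, 8(2):153--175, 1992.

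\bibitem[Nesterov(2004)]{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Nisan and Wigderson(1993)]{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22(1):211--219, 1993.

\bibitem[Ouyang and Squires(2019)]{OS} Y.~Ouyang and T.~Squires. Some worst-case datasets of deterministic first-order methods for solving binary logistic regression. arXiv:1908.04091, 2019.

\bibitem[Ouyang and Xu(2021)]{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Mathematical Programming}, 185:1--35, 2021.

\bibitem[Shamir(2026)]{Sha} O.~Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

\bibitem[Vershynin(2018)]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

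\bibitem[Woodworth and Srebro(2016)]{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems}, 2016.

\end{thebibliography}
\end{document}
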